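\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bH}{\mathsf{H}}
\newcommand{\bI}{\mathsf{I}}
\newcommand{\bE}{\mathsf{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\title{A Rate Bound for Adversarial Wiretap Channels over Large Alphabets, and Matching Codes for Static Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the adversarial wiretap (AWTP) channel of Wang and Safavi-Naini, the adversary reads a fraction $\rho_r$ of a codeword and adds errors to a fraction $\rho_w$. If the alphabet may grow without limit, the secrecy capacity is $\xi=1-\rho_r-\rho_w$. Over a fixed alphabet of size $q$ it is $\xi-\mathsf L/\log q$, and the loss $\mathsf L$ limits how far the alphabet of their codes can be reduced.

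We study the loss when $\rho_r$ and $\rho_w$ are bounded away from zero, $\xi$ is small, and $q$ is large in terms of $\xi$. There are two main results. The first is the bound
\[
\mathsf L\ \ge\ \frac{\xi\log^2(1/\xi)}{36\log\log(1/\xi)},
\]
which holds for all codes once $\log q\ge 6/\xi^2$. The second is a non-explicit, statistically secure code family that meets the bound up to a constant factor against static adversaries, who fix their read and write sets before the transmission. The order of the loss, including the iterated logarithm, is therefore determined for static adversaries. For adaptive adversaries we prove the bound only.

The corresponding memoryless wiretap channel has loss $O(\xi\log(1/\xi))$. We show that the same is true against a static adversary who reads and writes on the same set, as in Secure Message Transmission. In the range above, the AWTP channel thus has strictly smaller capacity than both.
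\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} wiretap channel \cite{W75,CK78} makes secret communication possible without a key, provided that the eavesdropper's view is incomplete. Ozarow and Wyner \cite{OW84} let the eavesdropper choose which symbols she sees. Wang and Safavi-Naini \cite{WS13} also let her corrupt symbols. In their \emph{adversarial wiretap (AWTP) channel}, Eve reads a set $S_r$ of $\rho_rN$ components of a codeword of length $N$, and adds errors on a set $S_w$ of $\rho_wN$ components. The two sets may overlap in any way.

It is shown in \cite{WS13} that the secrecy capacity is $1-\rho_r-\rho_w$, using codes whose alphabet grows with $N$. Codes over a fixed alphabet are posed there as an open problem. The overlap of the two sets plays no part in the capacity formula. The same rate bound follows from an adversary whose sets are disjoint, and from one whose sets coincide.

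This paper shows that the overlap matters once the alphabet is fixed. Near capacity, Bob has to find out where the errors are, and he needs redundancy to do so. Where Eve both reads and writes, she can forge symbols that agree with all the redundancy she has seen. The redundancy that exposes such forgeries depends on the size of the overlap. Since Eve chooses this size, a code must pay for many different sizes at once. We determine the order of this payment for static adversaries.

\subsection{Our Results}

Put $\xi=1-\rho_r-\rho_w$ and $\lambda=\log(1/\xi)$. All results assume that $\rho_r,\rho_w\ge\alpha$ for a fixed $\alpha>0$, and that $\xi>0$ is small enough in terms of $\alpha$. We write the secrecy capacity over an alphabet of size $q$ as $\xi-\mathsf L/\log q$. The \emph{loss} $\mathsf L$ is measured in bits per symbol.

\subsubsection{Rate Upper Bound}
If $\log q\ge6/\xi^2$, then
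\begin{equation}\label{eq:main}
\mathsf L\ \ge\ \frac{\xi\lambda^2}{36\log\lambda}
\end{equation}
(Theorem \ref{th:bound}). No linearity or other structure is assumed of the code. The attack is static and the proof needs only statistical secrecy. The bound therefore also covers the adaptive adversary and the perfect secrecy of \cite{WS13}.

\subsubsection{A Matching Code Family}
Against static adversaries, and for all sufficiently large $q$, there are statistically secure codes with loss $O(\xi\lambda^2/\log\lambda)$ (Theorem \ref{th:code}). In this setting,
\[
\text{secrecy capacity}\;=\;\xi-\Theta\!\left(\frac{\xi\log^2(1/\xi)}{\log\log(1/\xi)\cdot\log q}\right).
\]
The codes impose parity checks on hash values of tuples of symbols. Independent checks of every dyadic length would give loss $O(\xi\lambda^2)$. The factor $\log\lambda$ is saved by tensor product checks on pairs of symbols. A single family of these serves all overlaps in a range of ratio $\lambda^{1/10}$.

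\subsubsection{Relations with SMT and Memoryless Channels}
If Eve is static and the code may depend on $|S_r\cap S_w|$, the loss for large $q$ is $O(\xi\lambda)$, whatever the overlap is (Theorem \ref{th:known}). This includes the restricted channel $S_r=S_w$, which corresponds to 1-round Secure Message Transmission (SMT). The memoryless channel with the same read and error rates also has loss $O(\xi\lambda)$. The extra factor $\lambda/\log\lambda$ in (\ref{eq:main}) is thus the cost of not knowing the overlap.

\subsection{Related Work}

The closest work on fixed alphabets is that of C.~Wang \cite{W16}. For bits she achieves rate $1-\rho_r-h(\rho_w)$, where $h$ is the binary entropy. Her upper bound comes from letting Eve imitate a memoryless wiretap channel. Dey, Jaggi and Langberg \cite{DJL16} treat flips together with erasures, and Ruzomberka et al.\ \cite{RNBLP23} reduce the randomness needed to choose the code. These codes pay in full for the error locations. The analogous rate over a large alphabet has loss about $h(\rho_w)$, which does not vanish with $\xi$. We know of no earlier converse for these channels that goes beyond the memoryless one.

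In neighbouring models the memoryless answer is correct. This holds when Eve chooses what to read and the errors are random \cite{GCP16}, and when she fixes in advance what to read and what to erase \cite{LCGSW18}. Theorem \ref{th:bound} shows that it fails for additive errors over large alphabets.

The case $S_r=S_w$ has been studied as SMT \cite{DDWY93} and as robust secret sharing \cite{RB89,BPRW16,C19}. The idea of exposing a forgery through symbols that the forger has not seen comes from that literature.

Several of our tools are classical. Lemma \ref{le:compare} is a channel comparison in the style of K\"orner and Marton \cite{KM77}, proved by the telescoping argument of \cite{CK78}. Tensor product checks were used to locate errors by Wolf \cite{Wolf65}. The passage from lists to codes uses Ahlswede's elimination technique \cite{A78} and doubly exponential concentration, as in \cite{CN88,DJL16,GCP16}.

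\subsection{Discussion and Future Work}

Our codes are not explicit, their secrecy is not perfect, and their alphabet is very large, although independent of $N$. Their analysis uses the fact that $S_w$ is fixed in advance. An adaptive Eve could instead destroy the most informative of the symbols she has read, and the loss against her may exceed the order in (\ref{eq:main}). We leave this question open, as well as the range $\log q<6/\xi^2$.

\medskip\noindent\emph{Organization:}
Sections \ref{sec:pre} and \ref{sec:model} contain the notation and the model. The bound is proved in Section \ref{sec:bound}, and the codes are built in Section \ref{sec:code}. Section \ref{sec:smt} makes the two comparisons, and Section \ref{sec:end} has closing remarks.

\section{Preliminaries}\label{sec:pre}

Logarithms are binary unless written $\ln$. Entropy, mutual information and expectation are denoted by $\bH$, $\bI$ and $\bE$. The restriction of a word $x$ to a set $S\subseteq[N]$ is $x_S$. We put $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. An \emph{$s$-random set} contains each position independently with probability $s$. Rounding of quantities proportional to $N$ is ignored.

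The next lemma compares false positives with erasures. It is proved in Appendix \ref{ap:compare}.

\begin{lemma}\label{le:compare}
Let $a$ be a vector of independent bits, each equal to $1$ with probability $p\in(0,1)$, and let $y$ be jointly distributed with $a$ in any way. Using fresh randomness, form $v$ by changing each $0$ of $a$ to $1$ independently with probability $\varphi\le1/2$. Form $v'$ by erasing each bit of $a$ independently with probability
\[
\theta=\frac{4\varphi\ln(1/\varphi)}{p^2(1-p)},
\]
which is assumed to be at most $1$. Then $\bH(y|v)\le\bH(y|v')$.
\end{lemma}

\section{Model and Definitions}\label{sec:model}

The alphabet $\Sigma$ is any abelian group of order $q$.

\begin{definition}[\cite{WS13}]
In a \emph{$(\rho_r,\rho_w)$-AWTP channel}, Alice sends $x\in\Sigma^N$ and Eve sees $x_{S_r}$. Bob receives $x+e$, where Eve chooses $e$ as a function of her view and $e$ vanishes outside $S_w$. The sets satisfy $|S_r|\le\rho_rN$ and $|S_w|\le\rho_wN$.
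\end{definition}

Eve knows the code and may be randomized. She is \emph{adaptive} if her choice of positions can depend on what she has read. She is \emph{static} if she chooses both sets before the transmission. The error values of a static Eve still depend on her whole view. The model of \cite{WS13} is adaptive, and its rate bound is proved with a static adversary.

\begin{definition}
An \emph{$(\epsilon,\delta)$-AWTP code} is a randomized encoder from $\cM$ to $\Sigma^N$ together with a decoder. For every adversary, the views for any two messages must be within statistical distance $\epsilon$, and each message must be decoded correctly with probability at least $1-\delta$. The rate is $\log|\cM|/(N\log q)$.
\end{definition}

\begin{definition}
For fixed $\Sigma$, the \emph{secrecy capacity} $\mathsf C$ is the supremum of the limiting rates of code families with $\epsilon,\delta\to0$ as $N\to\infty$. The \emph{loss} is $\mathsf L=(\xi-\mathsf C)\log q$.
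\end{definition}

We abbreviate
\[
r=\rho_r,\qquad w=\rho_w,\qquad c=1-w=r+\xi,\qquad b=\log q .
\]
Eve's two sets divide the positions into four parts,
\[
A=S_r\setminus S_w,\qquad B=S_r\cap S_w,\qquad W=S_w\setminus S_r,\qquad U=[N]\setminus(S_r\cup S_w).
\]
The \emph{clean set} is $C=A\cup U$.

From here on, $r,w\ge\alpha$ and $\xi$ is sufficiently small in terms of $\alpha$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $\alpha$. The symbol $o(\cdot)$ refers to $N\to\infty$ with all other parameters fixed.

\section{A Bound on the Rate of AWTP Codes}\label{sec:bound}

Let $M$ be a uniform message, $X$ its encoding and $Y$ the received word. For each $f\in[0,\sqrt\xi]$, Eve has the following static strategy.

\begin{enumerate}
\item She places each position independently in $A$, $B$, $U$ or $W$, with probabilities $r-f$, $f$, $f+\xi$ and $w-f$.
\item She reads $X_{A\cup B}$. She draws a fresh sample $Y_B$ from the conditional distribution of $X_B$ given $X_A$, and adds $Y_B-X_B$ on $B$.
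\item She adds uniform noise on $W$.
\end{enumerate}

\begin{theorem}\label{th:bound}
Let $\rho_r,\rho_w\ge\alpha$, let $\xi>0$ be small enough in terms of $\alpha$, and let $\log q\ge6/\xi^2$. Against static adversaries, and hence also against adaptive ones,
\[
\mathsf L\ge\frac{\xi\lambda^2}{36\log\lambda}.
\]
\end{theorem}

A code remains valid when the two fractions are decreased. Decreasing them preserves $b\ge6/\xi^2$, and the claimed bound is continuous. We may therefore assume that the code tolerates fractions slightly above $r$ and $w$. The strategy then respects Eve's limits with probability $1-o(1)$.

Put $T=A\cup B\cup U$. Given $T$, the word $Y_W$ is independent of $(M,Y_T)$. Fano's inequality gives
\begin{equation}\label{eq:fano}
\bH(M|T,Y_T)=o(N).
\end{equation}

We first express the loss through the redundancy of the code. We then show that Bob can nearly locate $B$, and that doing so takes a separate amount of redundancy for each range of $f$. For an $s$-random set $S$ independent of $(M,X)$, define
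\[
\Phi(s)=bs-\tfrac1N\bH(X_S|S),\qquad \Psi(s)=\tfrac1N\bH(X_S|S,M).
\]
Both functions are nondecreasing. Also $\Phi$ is convex, because
$\Phi'(s)=b-\frac1N\sum_i\bH(X_i|X_{S\setminus\{i\}},S)$ is nondecreasing.

\begin{lemma}\label{le:loss}
$\xi b-\frac1N\log|\cM|=[\Phi(c)-\Phi(r)]+[\Psi(c)-\Psi(r)]+o(1)$.
\end{lemma}

\begin{IEEEproof}
We have $\frac1N\bI(M;X_S|S)=bs-\Phi(s)-\Psi(s)$. At $s=c$ this is $\frac1N\log|\cM|-o(1)$, by (\ref{eq:fano}) with $f=0$. At $s=r$ it is $o(1)$, by secrecy and the continuity of entropy in statistical distance. Subtracting gives the claim.
\end{IEEEproof}

If either bracket exceeds $\xi\lambda^2$, the required bound holds at that block length. We assume that neither does. For $\xi\le u\le c$, let
\[
F(u)=\frac{\Phi(c)-\Phi(c-u)}{u}.
\]
By convexity $F$ is nonincreasing, so $0\le F(u)\le F(\xi)\le\lambda^2$. In the next two lemmas $u=f+\xi$, so that $c-u=r-f$.

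\begin{lemma}\label{le:locate}
$\bH(B|T,U,Y_T)\le Nh(\xi)+o(N)$.
\end{lemma}

\begin{IEEEproof}
Let $Z=(T,U,Y_T,M)$. Let $\hat B$ be a copy of $B$ that is conditionally independent of it given $Z$. Take an independent $(\xi/c)$-random set $J$, and put
\[
Q=J\cap(\hat B\setminus B),\qquad \Pi=(T,U,B,\hat B,J),\qquad H^*=\bH(Y_Q|Y_{T\setminus Q},M,\Pi).
\]
We have $Q\subseteq C\cap J$ and $C\setminus J\subseteq T\setminus Q$. The set $C$ is $c$-random and $C\setminus J$ is $r$-random. Hence
\begin{equation}\label{eq:up}
H^*\le\bH(X_{C\cap J}|X_{C\setminus J},M,C,J)=N[\Psi(c)-\Psi(r)]\le N.
\end{equation}

Conditioning on $B$ lowers an entropy by at most $N$ bits, and $(Z,\hat B)$ is distributed as $(Z,B)$. Therefore
\begin{align*}
\bH(Y_{\hat B}|Y_{T\setminus\hat B},M,\Pi)
&\ge\bH(Y_B|Y_{T\setminus B},M,T,U,B)-N\\
&=\bH(X_B|X_A,A,B)-N\\
&=N[bf-\Phi(r)+\Phi(r-f)-1]\ \ge\ N(bf-2).
\end{align*}
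The last step uses $\Phi(r)-\Phi(r-f)\le uF(u)\le2\sqrt\xi\lambda^2\le1$.

By the chain rule, the same entropy is at most $b\,\bE|\hat B\setminus Q|+H^*$. Since $\bE|\hat B|=fN$, inequality (\ref{eq:up}) gives $b\,\bE|Q|\le3N$. Moreover $\bE|Q|\ge\xi\,\bE|\hat B\setminus B|$. By the symmetry between $B$ and $\hat B$,
\[
\bE|B\triangle\hat B|\le\frac{6N}{b\xi}\le\xi N .
\]
Thus $\bH(B|Z)=\bH(B|Z,\hat B)\le\bH(B\triangle\hat B)\le Nh(\xi)$. By (\ref{eq:fano}), removing $M$ from the conditioning adds $o(N)$.
\end{IEEEproof}

\begin{lemma}\label{le:hide}
If $\xi\le f\le\sqrt\xi$, then
\[
\tfrac1N\bH(B|T,U,Y_T)\ \ge\ f\log\frac rf-u\,[F(u)-\Phi'(c-\lambda^2u)].
\]
\end{lemma}

\begin{IEEEproof}
Let $V=A\cup B=T\setminus U$. Then $\bH(B|T,U)=Nr\,h(f/r)\ge Nf\log(r/f)$. It remains to bound $\bI(B;Y_T|T,U)$.

Given the partition, $Y_T$ has distribution $P(y_A)P(y_B|y_A)P(y_U|y_A)$, where $P$ is the distribution of $X$. We obtain the same distribution by keeping $X_V$ and replacing $X_U$ with a fresh sample $\tilde X_U$ from $P(\cdot|X_A)$. As $X$ is independent of the partition,
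\[
\bI(B;Y_T|T,U)\le\bI(A;\tilde X_U|X,V,U)
=\bH(\tilde X_U|X,V,U)-\bH(X_U|X_A,A,U).
\]

Fix $X$ and $U$. Outside $U$, the indicator of $A$ has independent bits with $p=(r-f)/(1-u)$, which is bounded away from $0$ and $1$. The indicator of $V$ results from changing each $0$ to $1$ with probability $\varphi=f/w$. Apply Lemma \ref{le:compare} with $y=\tilde X_U$. It gives $\theta=O(f\lambda)$.

Let $S$ consist of the elements of $A$ that are not erased in $v'$. It is an $s$-random set, with $s=(r-f)(1-\theta)\ge c-\lambda^2u$. We get
\[
\bH(\tilde X_U|X,V,U)\le\bH(\tilde X_U|X,v',U)\le\bH(\tilde X_U|X_S,S,U)=\bH(X_U|X_S,S,U),
\]
where the equality holds because $S\subseteq A$. Consequently
\begin{align*}
\tfrac1N\bI(B;Y_T|T,U)&\le[\Phi(c)-\Phi(c-u)]-[\Phi(s+u)-\Phi(s)]\\
&\le u\,[F(u)-\Phi'(c-\lambda^2u)],
\end{align*}
by convexity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:bound}]
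Let $20\xi\le u\le\sqrt\xi$. Then $f\ge0.95u$ and $\log(r/f)\ge0.45\lambda$. Also $h(\xi)\le2\xi\lambda\le0.1u\lambda$. For large $N$, Lemmas \ref{le:locate} and \ref{le:hide} give
\[
F(u)\ge\Phi'(c-\lambda^2u)+0.3\lambda .
\]
Splitting the interval $[c-\lambda^4u,c]$ at $c-\lambda^2u$, we have
\[
F(\lambda^4u)\le\Phi'(c-\lambda^2u)+\lambda^{-2}F(\lambda^2u)\le\Phi'(c-\lambda^2u)+1 .
\]
Hence $F(u)\ge F(\lambda^4u)+\lambda/4$.

Apply this at $u=20\xi\lambda^{4i}$ for $i=0,1,\dots$ while $u\le\sqrt\xi$. There are at least $\lambda/(9\log\lambda)$ such values, so $F(\xi)\ge\lambda^2/(36\log\lambda)$. Since $\Phi(c)-\Phi(r)=\xi F(\xi)$, Lemma \ref{le:loss} completes the proof.
\end{IEEEproof}

\section{AWTP Code Construction}\label{sec:code}

In this section Eve is static. By enlarging her sets we assume $|S_r|=rN$ and $|S_w|=wN$. We construct a set of valid words for which Bob can narrow the clean set down to a short list. The code is a random subset of the valid words.

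\subsection{Check Systems}

A \emph{check system} consists of a collection of \emph{probes} and a linear space $\cQ$ of \emph{checks}. A probe $p$ is a labelled set of positions. A check is a binary vector indexed by the probes. Let $\cQ_S$ be the space of checks that use only probes inside $S$, and put $\red(S)=\dim\cQ_S$. The system has \emph{degree} $\Delta$ if each probe has at most $\Delta$ positions and each position lies in at most $\Delta$ probes.

Each probe is given a hash function $g_p:\Sigma^p\to\bF_2$. A word $x$ \emph{passes on $S$} if $(g_p(x))_p$ is orthogonal to $\cQ_S$. It is \emph{valid} if it passes on $[N]$. For an error $e$, define the \emph{differences}
\[
D_p=g_p(x+e)+g_p(x).
\]
If $x$ is valid, then $x+e$ passes on $S$ exactly when $D\perp\cQ_S$. A probe is \emph{exposed} if it meets the support of $e$ and is not contained in $S_r$.

The next lemma, proved in Appendix \ref{ap:hash}, says that Eve cannot control the exposed differences.

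\begin{lemma}\label{le:hash}
If $q$ is large enough in terms of $\Delta$ and $\xi$, every system of degree $\Delta$ has hash functions for which the uniform distribution $\mu$ on valid words has the following properties.
\begin{enumerate}
\item[(i)] If $x$ passes on $S$, then $\mu(x_S)$ is within a factor $2^{\xi N}$ of $q^{-|S|}2^{\red(S)}$. Otherwise $\mu(x_S)=0$.
\item[(ii)] Fix $S_r$, a view $z$ with $\mu(z)>0$, and $e$. Under $\mu(\cdot|z)$, each value of the vector of exposed differences has at most $2^{\xi N}$ times its uniform probability.
\end{enumerate}
\end{lemma}

\subsection{A Random Check System}

Let $\kappa=\lceil\lambda/\log\lambda\rceil$ and $K=\lceil\lambda^{1/10}\rceil$. The system uses three large constants $a_1,a_2,t$, which depend only on $\alpha$. It has two kinds of building blocks. The positions in all blocks are drawn independently and uniformly from $[N]$.

\begin{enumerate}
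\item \emph{Simple checks.} For each $\ell=2,4,8,\ldots\le2/\xi$, draw $a_1\kappa\,c^{-\ell}N/\ell$ tuples of $\ell$ positions. Each tuple is a probe whose hash value must be $0$. We call $a_1\kappa$ the \emph{strength} at length $\ell$.

\item \emph{Groups.} A \emph{level} is a power $n$ of $K$ with $\lambda^4\le n\le K^2/\xi$. For each level put
\[
k=\lceil(c+1/\kappa)n\rceil,\qquad P_s(x)=\Pr[\mathrm{Bin}(n,s)=k+x],\qquad \pi_n=P_c(0).
\]
Draw $a_2N\log\lambda/(n\kappa\pi_n)$ groups. A group $G$ has $n$ \emph{slots}, each holding a position and an independent uniform column in $\bF_2^k$. Let $\Lambda\subseteq\bF_2^n$ be the space of linear relations among the columns.

Each ordered pair of slots, equal or not, carries $t$ probes. Their hash values form $t$ matrices of size $n\times n$. Each of these matrices $H$ must satisfy $\psi^{\mathsf T}H\psi'=0$ for all $\psi,\psi'\in\Lambda$.
\end{enumerate}

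Let $\Lambda_S$ be the space of relations supported on the slots whose positions lie in $S$. The group contributes $t(\dim\Lambda_S)^2$ to $\red(S)$. Its \emph{excess} $x_G(S)$ is the number of these slots minus $k$. Let $\ex_n(S)$ be the sum of $x_G(S)^+$ over the groups of level $n$.

For a fixed set of size $sN$, the expectation of $\red$ is $\phi(s)N$, where $\phi$ does not depend on the set or on $N$.

To bound the degree, discard each block that repeats a position or contains a position drawn more than $\Delta_0$ times. The number of times a position is drawn is binomial with bounded mean. So for $\Delta_0$ large and independent of $N$, at most $\xi^2N$ probes are discarded with probability $1-o(1)$. The remaining system has degree $\Delta$ independent of $N$ and $q$. The quantities $\phi$ and $\ex_n$ always refer to the system before discarding.

\begin{definition}
A \emph{candidate} is a set $S$ of size $cN$ such that $\red(S)\le(\phi(c)+\xi)N$, and $\ex_n(S)\ge\bE\,\ex_n(S)-\xi N$ at every level.
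\end{definition}

We need some binomial estimates for $s\in[r,c]$. The ratio
\[
\frac{P_s(x+1)}{P_s(x)}=\frac{(n-k-x)s}{(k+x+1)(1-s)}
\]
decreases in $x$, and equals $1-\Theta(1/\kappa)$ for $|x|\le4\kappa$. Furthermore $|\frac{d}{ds}\ln P_s(0)|=O(n/\kappa)$ and $\xi n\le K^2\le\kappa$. It follows that
\begin{equation}\label{eq:binom}
\begin{gathered}
P_s(x)=\Theta(\pi_n)\quad(|x|\le4\kappa),\\
P_s(x)\le O(\pi_n)\eu^{-\Omega(x/\kappa)},\qquad P_s(-x)\le O(\pi_n)\eu^{O(x/\kappa)}\quad(x\ge0).
\end{gathered}
\end{equation}

\begin{lemma}[Cost]\label{le:cost}
$\phi(c)-\phi(r)=O(\xi\lambda^2/\log\lambda)$.
\end{lemma}

\begin{IEEEproof}
We bound $\phi'(s)$ on $[r,c]$. The simple checks of length $\ell$ contribute $a_1\kappa s^{\ell-1}c^{-\ell}=O(\kappa)$, and there are $O(\lambda)$ lengths.

Adding a slot $i$ raises $\dim\Lambda_S$ by at most one. For an $s$-random set $S$ of slots, therefore,
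\[
\frac{d}{ds}\bE(\dim\Lambda_S)^2\le\sum_i2\,\bE\dim\Lambda_{S\cup\{i\}}\le\frac{2n}{s}\,\bE\dim\Lambda_S .
\]
Given excess $x$, the expected size of $\Lambda_S$ is at most $1+2^x$, so its expected dimension is at most $\log(1+2^x)$. By (\ref{eq:binom}), $\bE\dim\Lambda_S=O(\kappa^2\pi_n)$. Each level thus contributes $O(\kappa\log\lambda)=O(\lambda)$ to $\phi'(s)$. There are $O(\lambda/\log\lambda)$ levels.
\end{IEEEproof}

The following lemma explains the role of a group. A conflict between forged symbols and unread clean symbols can rarely be removed by dropping a few other symbols.

\begin{lemma}[One group]\label{le:group}
Fix the columns of a group and disjoint sets of slots $A_0,B_0,U_0$, with $|B_0|=|U_0|=2j$. Suppose that the differences are zero on pairs from $A_0\cup U_0$, independent and uniform on $B_0\times U_0$, and fixed arbitrarily elsewhere. Call $A_1\subseteq A_0$ an \emph{escape} if
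\begin{itemize}
\item $|A_0\setminus A_1|\le aj$,
\item the columns of $A_1$ span a subspace of codimension at most $j$ in $\bF_2^k$, and
\item the differences satisfy all checks of the group on $A_1\cup B_0\cup U_0$.
\end{itemize}
If $t\ge(a+2)^2+3$, an escape exists with probability at most $2^{-j^2}$.
\end{lemma}

\begin{IEEEproof}
Suppose that $A_1$ is an escape. By the second condition, the projection of $\Lambda_{A_1\cup B_0}$ to $B_0$ has dimension at least $j$. The same holds for the projection of $\Lambda_{A_1\cup U_0}$ to $U_0$. Choose independent vectors $\gamma^1,\dots,\gamma^j$ in the first projection. There are at most $2^{2j^2}$ possible choices, and we fix one.

Let $\mathcal X$ be the dual space of $\Lambda_{A_0\cup U_0}$. Let $\mathcal P\subseteq\mathcal X$ be spanned by the coordinate functionals of $U_0$, so that $\dim\mathcal P\le2j$. Each chosen $\gamma$ and each of the $t$ difference matrices $D$ define an element of $\mathcal X$,
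\[
\psi'\longmapsto\sum_{i\in B_0}\ \sum_{i'\in A_0\cup U_0}\gamma_iD_{ii'}\psi'_{i'} .
\]
Write these $tj$ elements as $y_l+z_l$, where $y_l$ collects the terms with $i'\in A_0$. The $y_l$ are fixed. The $z_l$ are independent and uniform in $\mathcal P$.

Let $\mathcal V\subseteq\mathcal X$ be the annihilator of $\Lambda_{A_1\cup U_0}$. Then $\dim\mathcal V\le aj$, and $\mathcal V\cap\mathcal P$ has codimension at least $j$ in $\mathcal P$. Extend $\gamma$ to some $\psi\in\Lambda_{A_1\cup B_0}$. The checks $\psi^{\mathsf T}D\psi'=0$ for $\psi'\in\Lambda_{A_1\cup U_0}$ show that every $y_l+z_l$ lies in $\mathcal V$.

The fixed space $\mathcal X_0=\mathcal P+\mathrm{span}\{y_l\}$ is then contained in $\mathcal P+\mathcal V$. So this choice of the $\gamma$'s can occur only if $\dim\mathcal X_0\le(a+2)j$. In that case there are at most $2^{(a+2)^2j^2}$ possibilities for $\mathcal V\cap\mathcal X_0$. Each possibility contains all the $y_l+z_l$ with probability at most $2^{-tj^2}$. A union bound finishes the proof.
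\end{IEEEproof}

Call the system \emph{good for $(S_r,S_w)$} if the following two conditions hold.
\begin{enumerate}
\item[(G1)] $\red(S_r)\ge(\phi(r)-\xi)N$, and $C$ is a candidate.
\item[(G2)] Set $D_p=0$ on the probes that miss $S_w$. Fix $D_p$ arbitrarily on the other probes inside $S_r$, and draw the remaining $D_p$ uniformly. Then, with probability at least $1-2^{-2\xi N}$, at most $2^{3\xi\lambda N}$ candidates $S$ satisfy $D\perp\cQ_S$.
\end{enumerate}

\begin{lemma}[Short lists]\label{le:list}
For each pair $(S_r,S_w)$, the random system is good with probability $1-o(1)$, uniformly in the pair.
\end{lemma}

\begin{IEEEproof}
Condition (G1) follows from the law of large numbers. In the proof of (G2), hidden constants do not depend on $a_1$, $a_2$ or $t$. For a set $S$ of size $cN$, put
\[
\beta=\frac{|S\cap S_w|}{N},\quad \upsilon=\frac{|S\setminus S_r|}{N},\quad \omega=\frac{|S\cap W|}{N},\quad d=\min(\beta,\upsilon),\quad d'=\max(\beta,\upsilon).
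\]
Let $S_0=C$ if $\beta\le\upsilon$, and $S_0=S_r$ otherwise. Then $|S\setminus S_0|=dN$ and $|S_0\setminus S|\le dN$. Hence at most $2^{3\xi\lambda N}$ sets have $d<\xi$. For each value $d\ge\xi$ there are at most $2^{3d\log(2/d)N}$ sets. We show that all candidates with $d\ge\xi$ are rejected.

\emph{Step 1: simple checks.} A tuple inside $S$ has a uniform difference if it meets both $S\cap S_w$ and $S\setminus S_r$. For this it suffices that its first half meets one set and its second half meets the other. It also suffices that it meets $S\cap W$. So the expected number of such tuples of length $\ell$ is
\begin{equation}\label{eq:simple}
\Omega\Big(\frac{a_1\kappa N}{\ell}\max\big\{\min(1,\ell d)\min(1,\ell d'),\ \min(1,\ell\omega)\big\}\Big).
\end{equation}
Sum the first term over $1/d'<\ell\le2/d$, and the second over $\ell\le2/d$. The total expectation is
\begin{equation}\label{eq:total}
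\Omega\big(a_1\kappa N\max\{d\log(2d'/d),\ \omega\log(2/d)\}\big).
\end{equation}

Call $S$ \emph{easy} if this expectation is at least $50d\log(2/d)N$. By Chernoff and union bounds, with probability $1-o(1)$ every easy set retains at least $20d\log(2/d)N$ such tuples after discarding. In that case, the probability over $D$ that some easy set is accepted is at most $2^{-3\xi N}$.

For $a_1$ large, (\ref{eq:total}) and $\log(2/d)\le2\lambda$ show that every other set satisfies
\[
2d'\le Kd,\qquad \omega\le d/\kappa,\qquad d\le2^{-\kappa}.
\]
Consider a candidate $S$ of this kind. From $|A|+|U|=|S|\le|A|+2d'N$ we get $|B|\le|U|\le KdN$. Both $S\cap B$ and $S\cap U$ have at least $dN/2$ elements.

Put $T=A\cup S$, which determines $d$ and $S_0$. It differs from $S_0$ in at most $2dN$ positions of $B\cup U$, in at most $dN/\kappa$ positions of $W$, and nowhere else. For each $d$ there are therefore at most
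\[
2\,(\eu K)^{2dN}(\eu\kappa/d)^{dN/\kappa}\le\lambda^{3dN}
\]
choices of $T$. This is far fewer than the number of choices of $S$. Only Step 4 takes a union bound over $S$.

\emph{Step 2: groups that contain both kinds of symbols.} Choose a level $n$ with $\tau=nd\in[K,K^2]$. One exists because $\xi\le d\le2^{-\kappa}$. Call a group of this level \emph{active} if $3\kappa\le x_G(S_0)\le4\kappa$.

Condition on which slots lie in $S_0$. With probability $1-o(1)$, for both choices of $S_0$, the number of groups with each excess is within a factor $2$ of its mean. By (\ref{eq:binom}), the number $N_0$ of active groups then satisfies
\begin{equation}\label{eq:N0}
\tau N_0=\Theta(a_2\,dN\log\lambda).
\end{equation}
The slots are still independent, and each is uniform in $S_0$ or in its complement.

Fix $T$. Let $j=\Theta(\tau)$ be an integer, with a small enough constant. Call an active group \emph{useful} if it has at least $2j$ slots in each of $T\cap B$ and $T\cap U$, and at most $\kappa$ slots in $B\cup U$. The first two counts have mean $\Omega(\tau)$. The third has mean $O(K^3)$, which is much less than $\kappa$. An active group therefore fails to be useful with probability $\eu^{-\Omega(\tau)}$. So at least $0.9N_0$ groups are useful, except with probability $\eu^{-\Omega(\tau N_0)}$.

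Next let $X_G$ count the slots of $G$ in $T\setminus S_0$. Then $\bE\,\eu^{X_G}\le\eu^{O(\tau)}$, and
\[
\ex_n(T)-\ex_n(S_0)\le\sum_G\big(X_G-x_G(S_0)^-\big)^+ .
\]
The logarithm of the expected exponential of this sum is at most $\sum_G\ln(1+\eu^{O(\tau)-x_G(S_0)^-})$. By (\ref{eq:binom}), $O(N_0)$ groups have $x_G(S_0)^-=O(\tau)$, and each contributes $O(\tau)$. The other groups contribute a geometric series with sum $O(N_0)$. By Markov's inequality, except with probability $\eu^{-\tau N_0}$,
\begin{equation}\label{eq:ex}
\ex_n(T)\le\ex_n(S_0)+O(\tau N_0).
\end{equation}
For $a_2$ large, (\ref{eq:N0}) permits a union bound over all $T$ in both statements.

\emph{Step 3: a candidate drops few slots.} The mean of $\ex_n$ grows with the size of the set. By the definition of a candidate and the law of large numbers, $\ex_n(S)\ge\ex_n(S_0)-2\xi N$. Together with (\ref{eq:ex}), this gives $\ex_n(T)-\ex_n(S)=O(\tau N_0)$.

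Every group contributes a nonnegative amount to this difference. A useful group has $x_G(T)\ge x_G(A)\ge2\kappa$. If it has $i$ slots in $A\setminus S$, it contributes at least $\min(i,2\kappa)$. So there is a constant $a=O(1)$ such that at least $0.8N_0$ useful groups have at most $aj$ slots in $A\setminus S$. As $aj\le\kappa$, these groups have $x_G(A\cap S)\ge\kappa$. We fix $t\ge(a+2)^2+3$.

\emph{Step 4: the columns.} The columns have not been used so far. By a union bound over subspaces, $k+\kappa$ uniform columns lie in a common subspace of codimension $j$ with probability at most $2^{jk}2^{-j(k+\kappa)}=2^{-j\kappa}$. For fixed $S$, the probability that this happens to the columns of $A\cap S$ in $0.1N_0$ of the groups from Step 3 is at most
\[
2^{N_0-0.1j\kappa N_0}=2^{-\Omega(a_2d\lambda N)} .
\]
For $a_2$ large, this permits a union bound over all $S$. Fewer than $0.1N_0$ groups are discarded, because $N_0=\Omega(\xi N/K^2)$.

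With probability $1-o(1)$, then, each remaining candidate has at least $N_0/2$ useful, undiscarded groups in which the first two conditions of Lemma \ref{le:group} hold. Here $A_0$ and $A_1$ are the slots in $A$ and in $A\cap S$.

\emph{Step 5: the differences.} Fix such a system, and fix $T$. In each useful group, let $B_0$ be the first $2j$ slots in $T\cap B$ and $U_0$ the first $2j$ slots in $T\cap U$. The differences on $B_0\times U_0$ are uniform. Condition on all the others.

If a candidate $S$ with $A\cup S=T$ is accepted, then at least $N_0/2$ useful groups have an escape. Different groups use different probes, so Lemma \ref{le:group} bounds the probability of this by $2^{N_0-j^2N_0/2}$. Since $j^2=\Omega(K\tau)$, equation (\ref{eq:N0}) shows that the sum over all $T$ and $d$ is at most $2^{-3\xi N}$. Together with Step 1, this proves (G2).
\end{IEEEproof}

\subsection{The Code}

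Draw $N^2$ independent systems. By Lemma \ref{le:list}, Hoeffding's inequality and a union bound over at most $4^N$ pairs, we can fix them so that each pair $(S_r,S_w)$ has a $1-o(1)$ fraction of good systems. Apply Lemma \ref{le:hash} to each system $\sigma$, obtaining a distribution $\mu_\sigma$. Put
\[
R_0=rb-\phi(r)+4\xi,\qquad R_1=cb-\phi(c)-6\xi\lambda,\qquad |\cM|=2^{(R_1-R_0-\xi)N}.
\]
For each $\sigma$ and each message, draw $2^{R_0N}$ independent codewords from $\mu_\sigma$.

\begin{framed}
\noindent\textbf{Encoding.} Alice picks a uniform system $\sigma$. She sends a uniformly chosen codeword belonging to $\sigma$ and to her message.

\medskip\noindent\textbf{Decoding.} Given $y$, Bob forms a list $\mathcal L_\sigma(y)$ of sets for every $\sigma$.
\begin{enumerate}
\item For each set $I$ with $|I|\le\xi N$, he finds the candidates that avoid $I$ and on which $y$ passes. If there are at most $2^{3\xi\lambda N}$, he adds them to the list.
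\item He adds all sets of size $(c+\xi)N$.
\end{enumerate}
A word of system $\sigma$ \emph{matches} $y$ if it agrees with $y$ on some set in $\mathcal L_\sigma(y)$. If exactly one message has a matching codeword, Bob outputs it. Otherwise he outputs a fixed message.
\end{framed}

Each of the next two lemmas holds with probability $1-o(1)$ over the codewords. The events we use fail with probability $\exp(-2^{\Omega(\xi N)})$. They therefore hold simultaneously for the exponentially many messages, systems, sets, views and errors.

\begin{lemma}[Secrecy]\label{le:sec}
The code has $\epsilon=o(1)$ against static adversaries.
\end{lemma}

\begin{IEEEproof}
Let $\sigma$ be good for Eve's sets, and let $z$ be a view with $\mu_\sigma(z)>0$. By (G1) and Lemma \ref{le:hash}(i), a message has on average at least $2^{2\xi N}$ codewords of system $\sigma$ with view $z$. By the Chernoff bound, the actual number is within a factor $1\pm2^{-\xi N/2}$ of its mean. So for every message, the view given $\sigma$ is within distance $o(1)$ of the marginal of $\mu_\sigma$. Alice picks a good system with probability $1-o(1)$.
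\end{IEEEproof}

\begin{lemma}[Reliability]\label{le:rel}
If $q$ is large enough in terms of $\Delta$ and $\xi$, the code has $\delta=o(1)$ against static adversaries.
\end{lemma}

\begin{IEEEproof}
The first decoding step lists at most $2^{5\xi\lambda N}$ sets, and $\red$ never exceeds $\Delta N$. By Lemma \ref{le:hash}(i), a sample from any $\mu_\sigma$ matches a given $y$ with probability at most
\begin{equation}\label{eq:match}
2^{(5\xi\lambda+\phi(c)+2\xi)N}q^{-cN}+2^{(1+\Delta+\xi)N}q^{-(c+\xi)N}\le2^{-R_1N}.
\end{equation}

Fix Eve's sets, a good $\sigma$, a message $m$, a view $z$ and an error $e$. Draw $x$ from $\mu_\sigma(\cdot|z)$.

We first show that $x$ usually matches $x+e$. Let $I$ be the set of positions of $S_w$ where $e$ is zero. If $|I|>\xi N$, the second decoding step provides a match. Otherwise, on probes that avoid $I$, the differences have the form described in (G2), up to the factor $2^{\xi N}$ of Lemma \ref{le:hash}(ii). The candidate $C$ avoids $I$, and $x+e$ passes on it. So $C$ is listed with probability at least $1-2^{-\xi N}$.

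Now let $x'$ be a codeword of another message, in any system, and let $\eta(x')=\Pr_x[x'\text{ matches }x+e]$. Every listed set has at least $\xi N$ positions outside $S_r$. Lemma \ref{le:hash}(i) thus gives
\[
\eta(x')\le2^{(1+\Delta+2\xi)N}q^{-\xi N}\le2^{-2N}.
\]
The variables $\eta(x')$ are independent. By (\ref{eq:match}), their sum has mean at most $N^22^{-\xi N}$. By the Chernoff bound, the sum is at most $2^{-\xi N/2}$.

Fix the codewords of the other messages accordingly. The words $x$ that fail to match $x+e$, or for which another message has a match, have measure at most $2^{1-\xi N/2}$ under $\mu_\sigma(\cdot|z)$. The codewords of $m$ are independent of this set. A further Chernoff bound shows that, among those of system $\sigma$ with view $z$, at most a fraction $2^{-\xi N/3}$ lie in it.

This holds for all $z$ and $e$, so it covers every rule by which Eve chooses $e$ from her view. Her sets are independent of $\sigma$, which is therefore good with probability $1-o(1)$.
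\end{IEEEproof}

\subsection{Secrecy Capacity}

The code carries
\begin{equation}\label{eq:rate}
R_1-R_0-\xi=\xi b-[\phi(c)-\phi(r)]-O(\xi\lambda)
\end{equation}
bits per symbol. Combining Lemmas \ref{le:cost}, \ref{le:sec} and \ref{le:rel} with Theorem \ref{th:bound} gives the following result.

\begin{theorem}\label{th:code}
Let $\rho_r,\rho_w\ge\alpha$, and let $\xi>0$ be small enough in terms of $\alpha$. There is a $q_0=q_0(\rho_r,\rho_w)$ such that, over every abelian group of order $q\ge q_0$, the loss against static adversaries satisfies
\[
\mathsf L=\Theta\!\left(\frac{\xi\log^2(1/\xi)}{\log\log(1/\xi)}\right).
\]
The implied constants depend only on $\alpha$.
\end{theorem}

\section{AWTP Codes, 1-round SMT and Memoryless Channels}\label{sec:smt}

\subsection{Known Overlap and SMT}

In 1-round SMT, the adversary reads and rewrites the symbols on the wires she controls. Symmetric protocols correspond to codes for the restricted channel $S_r=S_w$ \cite{WS13}. There the size of the overlap is known in advance, and this alone makes the problem easier.

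\begin{theorem}\label{th:known}
Let $\rho_r,\rho_w\ge\alpha$, let $\xi>0$ be small enough in terms of $\alpha$, and fix $f\in[0,\min(\rho_r,\rho_w)]$. Consider static adversaries with $|S_r|=\rho_rN$, $|S_w|=\rho_wN$ and $|S_r\cap S_w|=fN$. For all sufficiently large $q$, the loss against them is $O(\xi\lambda)$.
\end{theorem}

\begin{IEEEproof}
Let $u=f+\xi$, and use no groups. Give the simple checks a large constant strength $a_1$ at every length. The exception is the length $\ell\in(1/u,2/u]$, which gets strength $a_1\lambda$. The calculation in Lemma \ref{le:cost} gives $\phi(c)-\phi(r)=O(\xi\lambda)$.

We claim that every set with $d\ge\xi$ is easy. As before, $u\le2d'$. If $d\le2u$, the exceptional length has $\ell d'\ge1/2$ and $\ell d\le4$. It contributes $\Omega(a_1\lambda dN)$ tuples, by (\ref{eq:simple}) with the new strength. If $d>2u$, then $\omega\ge\beta-f\ge d/2$, and (\ref{eq:total}) gives $\Omega(a_1d\log(2/d)N)$ tuples.

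So Step 1 alone proves Lemma \ref{le:list} for this system. The rest of the construction is unchanged, and (\ref{eq:rate}) gives the result.
\end{IEEEproof}

\subsection{Memoryless Channels}

Suppose that Eve sees each symbol independently with probability $r$, and that each symbol is independently replaced by a uniform one with probability $w$. Let $X$ be uniform on $\lfloor\xi q\rfloor$ elements of $\Sigma$. Let $Y$ and $Z$ be the outputs of Bob and Eve.

Bob can guess whether a replacement occurred by testing whether $Y$ is one of these elements. He errs with probability at most $\xi$, so $\bH(X|Y)\le h(\xi)+w\bH(X)$. By \cite{CK78}, the secrecy capacity in bits is at least
\[
\bI(X;Y)-\bI(X;Z)\ge\xi\,\bH(X)-h(\xi)=\xi b-O(\xi\lambda).
\]
By Theorem \ref{th:bound}, for small $\xi$ and large $q$ the AWTP channel has strictly smaller capacity than this channel, and than each channel of Theorem \ref{th:known}.

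\section{Concluding Remarks}\label{sec:end}

The freedom to choose the read and write sets separately distinguishes the AWTP channel from SMT. It has no effect on the capacity over unbounded alphabets. Over a large fixed alphabet, with both fractions bounded away from zero and their sum near one, it raises the loss from $O(\xi\lambda)$ to $\Theta(\xi\lambda^2/\log\lambda)$ for static adversaries. The main open question is whether adaptivity raises the loss further.

\appendices

\section{Comparison of Two Channels}\label{ap:compare}

\begin{IEEEproof}[Proof of Lemma \ref{le:compare}]
Let $\Gamma_i=(v_1,\dots,v_{i-1},v'_{i+1},v'_{i+2},\dots)$, which is independent of $(a_i,v_i,v_i')$. Replacing $v'$ by $v$ one coordinate at a time gives
\[
\bI(y;v)-\bI(y;v')=\sum_i\big[\bI(y,\Gamma_i;v_i)-\bI(y,\Gamma_i;v_i')\big].
\]
Write $\bar s=s+(1-s)\varphi$, and let $\mathsf d$ be the binary relative entropy in nats. With $\pi=\Pr[a_i=1|y,\Gamma_i]$, the $i$th term in nats is $\bE[\mathsf d(\bar\pi\|\bar p)-(1-\theta)\mathsf d(\pi\|p)]$. We show that the bracket is nonnegative for every $\pi$.

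Taylor's formula gives
\[
\mathsf d(\pi\|p)=\int\frac{|\pi-s|}{s(1-s)}\,ds,\qquad
\mathsf d(\pi\|p)-\mathsf d(\bar\pi\|\bar p)=\int\frac{|\pi-s|}{s(1-s)}\cdot\frac{\varphi}{\bar s}\,ds,
\]
where both integrals are over the interval between $\pi$ and $p$. If $\pi\ge p/2$, the second integral is at most $2\varphi/p\le\theta$ times the first. If $\pi<p/2$, then $|\pi-s|\le s$, and the second integral is at most
\[
\frac{\varphi}{1-p}\int_0^1\frac{ds}{\bar s}\le\frac{2\varphi\ln(1/\varphi)}{1-p}=\theta\,\frac{p^2}{2}.
\]
In this case Pinsker's inequality gives $\mathsf d(\pi\|p)\ge p^2/2$.
\end{IEEEproof}

\section{Hash Functions}\label{ap:hash}

\begin{IEEEproof}[Proof of Lemma \ref{le:hash}]
Choose the $g_p$ as independent uniformly random functions. Fix a position $i$, an error $e$, and the symbols of $x$ other than $x_i$. Consider the vector of at most $2\Delta$ bits that consists of $g_p(x)$ for all $p\ni i$, and $g_p(x+e)$ for those $p\ni i$ that meet the support of $e$.

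For each value of $x_i$, this vector is uniform over the choice of the functions. Each function value affects the vectors of at most two values of $x_i$. By McDiarmid's inequality, as $x_i$ ranges over $\Sigma$, every outcome has frequency within a factor $2^{\xi/2}$ of uniform, except with probability exponentially small in $q$.

Only $q^{2\Delta^2}$ choices of $e$ and of the other symbols are relevant to position $i$. The event that some choice fails therefore has probability tending to $0$ as $q$ grows. It is independent of the corresponding events for all but $\Delta^2$ positions. By the Lov\'asz local lemma, for large $q$ there are functions for which no position fails.

Now fix a set $S$, the values $x_S$ and an error $e$. Reveal the other symbols uniformly, one at a time, and assign each probe not inside $S$ to its last revealed position. Consider the bits $g_p(x)$ for these probes, together with $g_p(x+e)$ for those that meet the support of $e$. By the property above, they are jointly uniform up to a pointwise factor $2^{\xi N/2}$.

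If $x$ passes on $S$, exactly uniform bits would complete its hash values to a solution of all checks with probability $2^{\red(S)-\dim\cQ}$. If it does not pass, there is no completion. Comparing with the case $S=\emptyset$ proves (i). For (ii), take $S=S_r$. For exactly uniform bits, the exposed differences are uniform and independent of validity. Conditioning on validity therefore distorts their probabilities by a factor of at most $2^{\xi N}$.
\end{IEEEproof}

\end{document}
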